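# Switched Affine Systems with a Stable Linear Part: A Short Proof for Dwell-Time and Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Della Rossa, Egidio and Jungers proved that a switched affine system with finitely many modes is ultimately bounded under a given dwell time, provided that its linear part is uniformly asymptotically stable under the same dwell time. Their proof rests on a converse theorem for multiple Lyapunov norms. We derive the result directly from the definition of stability, by one inequality at a time where the norm of a solution is largest. The argument needs no Lyapunov function, exponential decay estimate or variation-of-constants integral, and it covers every dwell time $\tau\ge 0$. When the linear part is uniformly asymptotically stable under arbitrary switching, it also yields their theorem on the minimal forward invariant set, with a rate of convergence.

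## 1 Introduction

A switched system follows one of several vector fields at each time, as prescribed by an external signal; see [2] for background. This note concerns $M$ affine vector fields on $\mathbb R^n$, that is, the system

$$\dot x(t)=A_{\sigma(t)}x(t)+b_{\sigma(t)},\qquad \sigma(t)\in\{1,\dots,M\}.\tag{1}$$

The modes usually have different equilibria, so solutions need not converge to a point. One asks instead whether they end up in a fixed compact set. Della Rossa, Egidio and Jungers [1] answered this in terms of the *linear part*

$$\dot x(t)=A_{\sigma(t)}x(t).\tag{2}$$

Assuming that (2) is uniformly globally asymptotically stable on the class of signals considered, they proved two theorems:

- under *dwell-time switching*, system (1) is uniformly globally ultimately bounded [1, Theorem 2];
- under *arbitrary switching*, the sets reachable from the origin converge to the minimal compact forward invariant set of (1) [1, Theorem 1].

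The second result has close predecessors in continuous time [3] and in discrete time [4], so we treat the first as the main theorem. Both are proved here in full. Related boundedness results for nonlinear modes [5, 6] require an average dwell time above a threshold computed from Lyapunov functions. The theorem of [1] applies to every dwell time for which (2) is stable.

The proof in [1] starts from a converse Lyapunov theorem [7, 8]. The shortest alternative known to us is the classical argument for linear systems with bounded inputs. It upgrades uniform asymptotic stability to exponential decay [9, 10] and then estimates the variation-of-constants integral; compare the input-to-state bounds in [11].

Our proof omits both of these steps. Let $m$ be the largest norm attained, on a bounded time interval, by a solution starting at the origin. We look back from the maximizing time far enough for (2) to halve every vector. This gives $m\le m/2+c$, with $c$ independent of the signal and of the interval, and the theorem follows. Absorbing a maximum in this way is the familiar small-gain device [12], and inequalities over a past time window also underlie the trajectory-based method of [13]. The contribution here is the observation that a single such inequality replaces the whole construction.

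Section 2 fixes the setting. Section 3 proves the dwell-time theorem, and Section 4 deduces the theorem on arbitrary switching. Section 5 concludes.

**Notation:** We write $\langle M\rangle:=\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. For nonempty bounded sets $X,Y\subset\mathbb R^n$, let

$$|x|_Y:=\inf_{y\in Y}|x-y|,\qquad d_H(X,Y):=\max\Big\{\sup_{x\in X}|x|_Y,\ \sup_{y\in Y}|y|_X\Big\}.$$

Neither quantity changes when a set is replaced by its closure. On compact sets, $d_H$ is the Hausdorff metric.

## 2 Preliminaries

Fix $A_i\in\mathbb R^{n\times n}$ and $b_i\in\mathbb R^n$ for $i\in\langle M\rangle$. Let $\mathcal S$ be the set of right-continuous signals $\sigma:\mathbb R_{\ge0}\to\langle M\rangle$ with finitely many discontinuities in each bounded interval. The discontinuities $t_1^\sigma<t_2^\sigma<\cdots$ are the *switching instants*, and we set $t^\sigma_0:=0$. For $\tau\ge0$, let

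$$\mathcal S_{\rm dw}(\tau):=\{\sigma\in\mathcal S\mid t_k^\sigma-t_{k-1}^\sigma\ge\tau\ \text{ for every switching instant }t_k^\sigma\}.$$

Arbitrary switching is the case $\mathcal S_{\rm dw}(0)=\mathcal S$.

Let $\Psi_\sigma(t,x)$ and $\Phi_\sigma(t)x$ be the solutions of (1) and (2) that start from $x$ at time $0$. Write $\sigma_s:=\sigma(s+\cdot)$ for the shifted signal. For $\sigma\in\mathcal S$, $x,y\in\mathbb R^n$ and $0\le s\le t$, we have

$$\Psi_\sigma(t,x)-\Psi_\sigma(t,y)=\Phi_\sigma(t)(x-y),\tag{3}$$

$$\Psi_\sigma(t,x)=\Psi_{\sigma_s}\big(t-s,\Psi_\sigma(s,x)\big).\tag{4}$$

The first identity holds because the difference of two solutions of (1) solves (2). The second follows from uniqueness of solutions.

A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is of *class $\mathcal{KL}$* if each $\beta(\cdot,t)$ is strictly increasing and vanishes at $0$, and each $\beta(r,\cdot)$ is nonincreasing and tends to $0$.

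**Definition 1.** System (2) is *uniformly globally asymptotically stable (UGAS)* on $\widetilde{\mathcal S}\subseteq\mathcal S$ if some $\beta\in\mathcal{KL}$ satisfies

$$|\Phi_\sigma(t)x|\le\beta(|x|,t)\qquad\text{for all }x\in\mathbb R^n,\ t\ge0,\ \sigma\in\widetilde{\mathcal S}.\tag{5}$$

Taking $|x|=1$ in (5) gives $\|\Phi_\sigma(t)\|\le\beta(1,t)$.

## 3 Dwell-Time Switching Signals

### 3.1 Ultimate Boundedness

We first recall the property to be proved.

**Definition 2.** A compact set $\mathcal V\subset\mathbb R^n$ is a *uniform bounding region* on $\widetilde{\mathcal S}\subseteq\mathcal S$ if, for each $x\in\mathbb R^n$ and $\sigma\in\widetilde{\mathcal S}$, we have $\Psi_\sigma(t,x)\in\mathcal V$ for all sufficiently large $t$. If such a set exists, (1) is *uniformly globally ultimately bounded (UGUB)* on $\widetilde{\mathcal S}$.

The following statement is [1, Theorem 2], with an explicit estimate added.

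**Theorem 1.** *Let $\tau\ge0$, and suppose that (2) is UGAS on $\mathcal S_{\rm dw}(\tau)$, with $\beta$ as in (5). Choose $T>0$ with $\beta(1,T)\le\frac12$, and set*

$$c:=\sup\{|\Psi_\sigma(t,0)|\ :\ \sigma\in\mathcal S_{\rm dw}(\tau),\ 0\le t\le T+\tau\}.$$

*Then $c<\infty$, and*

$$|\Psi_\sigma(t,x)|\le\beta(|x|,t)+2c\qquad\text{for all }x\in\mathbb R^n,\ t\ge0,\ \sigma\in\mathcal S_{\rm dw}(\tau).\tag{6}$$

*In particular, (1) is UGUB on $\mathcal S_{\rm dw}(\tau)$.*

*Proof.* Let $a:=\max_i\|A_i\|$ and $b:=\max_i|b_i|$. Grönwall's inequality gives $|\Psi_\sigma(t,0)|\le bte^{at}$, so $c$ is finite.

Fix $\sigma\in\mathcal S_{\rm dw}(\tau)$ and $H>0$. Put $y:=\Psi_\sigma(\cdot,0)$, and let $t$ maximize $|y|$ on $[0,H]$. We claim that $|y(t)|\le2c$. This is clear if $t\le T+\tau$.

Otherwise, let $s$ be a switching instant in $[t-T-\tau,\ t-T]$ if there is one, and let $s:=t-T-\tau$ if there is none. In both cases $\sigma$ does not switch in $(s,s+\tau)$, so $\sigma_s\in\mathcal S_{\rm dw}(\tau)$. Since $T\le t-s\le T+\tau$, identities (4) and (3) give

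$$|y(t)|=\big|\Phi_{\sigma_s}(t-s)\,y(s)+\Psi_{\sigma_s}(t-s,0)\big|\le\tfrac12|y(s)|+c\le\tfrac12|y(t)|+c.\tag{7}$$

This proves the claim. As $H$ is arbitrary, $|y|\le2c$ at all times, and (6) follows from (3) and (5). Hence the closed ball of radius $2c+1$ about the origin is a uniform bounding region. ∎

By (6), the time after which a solution stays in this ball can be chosen independently of $\sigma$, and uniformly for $x$ in a bounded set. Definition 2 does not require this.

**Remark 1 (Comparison with earlier proofs).** The proof in [1] has four stages:

1. A converse theorem supplies one Lyapunov norm per mode [1, Lemma 2].
2. Translates of these norms are shown to decrease outside suitable sublevel sets [1, Lemma 5].
3. Solutions are shown to enter the union of these sets at a switching instant, with eventually constant signals treated separately.
4. A convexity argument confines them afterwards to a larger set.

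None of these stages is used above.

The classical argument is closer to ours, and the halving time $T$ is borrowed from it [9, Theorem 4.11]. Written out from Definition 1, it also needs a finite-time growth bound and a way to handle shifts, since $\mathcal S_{\rm dw}(\tau)$ is not shift-invariant in general. It then partitions the whole time interval, multiplies the resulting contractions, converts the product into an exponential bound valid from every initial time, and integrates that bound against $b_\sigma$. The proof above makes one cut and replaces these further steps by (7). △

**Example 1.** The factor $2$ in (6) cannot be lowered. Take the two scalar modes $\dot x=-x\pm1$, with $\tau=0$, $\beta(r,t)=re^{-t}$ and $T=\ln2$. Then $c=\frac12$, and under a constant signal $|\Psi_\sigma(t,0)|\to1=2c$.

### 3.2 The Smallest Attractive Set

The bounding regions of [1] are adapted to the dynamics, while Theorem 1 gives only a ball. The ball is nevertheless enough to identify the intersection of all bounding regions. This subsection is not needed for either theorem.

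Call a nonempty compact set $C$ *attractive* on $\widetilde{\mathcal S}$ if $|\Psi_\sigma(t,x)|_C\to0$ as $t\to\infty$, for all $x\in\mathbb R^n$ and $\sigma\in\widetilde{\mathcal S}$. Under the hypothesis of Theorem 1, applying (5) to the constant signal $\sigma\equiv1$ shows that $A_1$ is Hurwitz. The first mode therefore has the equilibrium $x_e:=-A_1^{-1}b_1$.

**Proposition 1.** *Under the hypothesis of Theorem 1, the set*

$$\mathcal V_\tau:=\overline{\{\Psi_\sigma(t,x_e)\ :\ \sigma\in\mathcal S_{\rm dw}(\tau),\ t\ge0\}}$$

*is the smallest compact attractive set on $\mathcal S_{\rm dw}(\tau)$. It equals the intersection of all uniform bounding regions on $\mathcal S_{\rm dw}(\tau)$.*

*Proof.* *Attractiveness:* The set $\mathcal V_\tau$ is compact by (6). By (3) and (5), $|\Psi_\sigma(t,x)|_{\mathcal V_\tau}\le\beta(|x-x_e|,t)$ for every $\sigma\in\mathcal S_{\rm dw}(\tau)$. Thus $\mathcal V_\tau$ is attractive, and its closed $\varepsilon$-neighborhood is a uniform bounding region for each $\varepsilon>0$.

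*Minimality:* Every uniform bounding region is attractive, so it remains to show that every compact attractive set $C$ contains $\mathcal V_\tau$. Let $z=\Psi_\sigma(t,x_e)$ with $\sigma\in\mathcal S_{\rm dw}(\tau)$, and let $r>\tau$. Define a signal $\omega$ of period $p:=r+t+\tau$ as follows: it stays in mode $1$ for time $r$, follows $\sigma$ for time $t$, and holds mode $\sigma(t)$ for time $\tau$. Then $\omega\in\mathcal S_{\rm dw}(\tau)$ and $\Psi_\omega(r+t,x_e)=z$.

For every $k\in\mathbb N$ we have $\omega_{kp}=\omega$, and $|\Psi_\omega(kp,0)|\le2c$ by (6). Hence (3)–(5) give

$$|\Psi_\omega(kp+r+t,0)-z|\le\beta(2c+|x_e|,\,r+t).$$

Letting $k\to\infty$ yields $|z|_C\le\beta(2c+|x_e|,r+t)$. Letting $r\to\infty$ then yields $z\in C$. Since $C$ is closed, $\mathcal V_\tau\subseteq C$. ∎

For slow switching between distinct equilibria, limit sets were described through reachable sets in [14]; see also [15].

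## 4 Arbitrary Switching

We now take $\tau=0$. Signals can then be shifted and concatenated freely, which makes the set $\mathcal V_0$ invariant.

**Definition 3.** A nonempty compact set $C$ is *forward invariant* if $\Psi_\sigma(t,x)\in C$ for all $x\in C$, $\sigma\in\mathcal S$ and $t\ge0$. It is *minimal* if, in addition, every nonempty compact forward invariant set contains it.

For $X\subset\mathbb R^n$, let

$$\mathcal R_t(X):=\{\Psi_\sigma(t,x)\ :\ x\in X,\ \sigma\in\mathcal S\}.$$

The reachable sets studied in [1] are $\mathcal K(t):=\mathcal R_t(\{0\})$. The next statement contains [1, Theorem 1], and its estimate (8) is the $\mathcal{KL}$-stability of [1, Proposition 2].

**Theorem 2.** *Suppose that (2) is UGAS on $\mathcal S$, with $\beta$ as in (5). Then (1) has a minimal forward invariant set $\mathcal K_\infty$. For all $t\ge0$, $\sigma\in\mathcal S$, $x\in\mathbb R^n$ and nonempty bounded $X\subset\mathbb R^n$,*

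$$|\Psi_\sigma(t,x)|_{\mathcal K_\infty}\le\beta\big(|x|_{\mathcal K_\infty},t\big),\tag{8}$$

$$d_H\big(\mathcal R_t(X),\mathcal K_\infty\big)\le\beta\big(d_H(X,\mathcal K_\infty),t\big).\tag{9}$$

*In particular, $\mathcal K(t)\to\mathcal K_\infty$ in the Hausdorff distance as $t\to\infty$.*

*Proof.* *Construction:* With $x_e=-A_1^{-1}b_1$, let $\mathcal O:=\bigcup_{s\ge0}\mathcal R_s(\{x_e\})$ and $\mathcal K_\infty:=\overline{\mathcal O}$. This set is compact by Theorem 1. Shifting and concatenating signals gives $\mathcal R_t\circ\mathcal R_s=\mathcal R_{t+s}$. Since $x_e\in\mathcal R_s(\{x_e\})$ for every $s$, the sets $\mathcal R_s(\{x_e\})$ increase with $s$. Therefore

$$\mathcal R_t(\mathcal O)=\bigcup_{s\ge t}\mathcal R_s(\{x_e\})=\mathcal O.$$

*Estimates:* For any nonempty bounded $Y$, (3) and (5) give

$$|\Psi_\sigma(t,x)|_{\mathcal R_t(Y)}\le\inf_{y\in Y}\beta(|x-y|,t)=\beta(|x|_Y,t).\tag{10}$$

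Taking $Y=\mathcal O$ proves (8), which implies forward invariance. Applying (10) first with $x\in X$, $Y=\mathcal O$ and then with $x\in\mathcal O$, $Y=X$ proves (9).

*Minimality:* Let $D$ be a nonempty compact forward invariant set, so that $\mathcal R_t(D)\subseteq D$. For $z\in\mathcal K_\infty$, estimate (9) gives $|z|_D\le d_H(\mathcal R_t(D),\mathcal K_\infty)\to0$. Hence $z\in D$. ∎

The increasing reachable sets from an equilibrium are taken from [1]. Letting a family of contractions act on sets in the Hausdorff distance goes back to Hutchinson [16].

**Remark 2 (Exponential rate).** Estimates (8) and (9) hold for every $\beta$ satisfying (5), so they inherit any decay rate of the linear part. In particular, they include the exponential attraction obtained in [1]. Indeed, on $\mathcal S$ the matrix $\Phi_\sigma(t)$ is a product of $\lfloor t/T\rfloor$ factors of norm at most $\frac12$ and one factor of norm at most $\beta(1,0)$. Thus $\beta(r,t)$ may be replaced by $2\beta(1,0)\,2^{-t/T}r$. △

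## 5 Conclusion

If the linear part of a switched affine system is UGAS for a dwell time $\tau\ge0$, then ultimate boundedness for that dwell time follows from the single inequality (7). The same bound gives the smallest attractive set and, for $\tau=0$, the minimal forward invariant set. Converse Lyapunov theorems are therefore unnecessary for both theorems of [1]. Lyapunov functions remain useful for the numerical outer approximations of that paper, which are not addressed here.

## References

[1] M. Della Rossa, L. N. Egidio, and R. M. Jungers, "Stability of switched affine systems: Arbitrary and dwell-time switching," *SIAM J. Control Optim.*, vol. 61, no. 4, pp. 2165–2192, 2023. Statement numbers refer to arXiv:2203.06968, version of March 2022.

[2] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[3] P. Nilsson, U. Boscain, M. Sigalotti, and J. Newling, "Invariant sets of defocused switched systems," in *Proc. 52nd IEEE Conf. Decision and Control*, 2013.

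[4] N. Athanasopoulos and R. M. Jungers, "Invariant sets for switching affine systems subject to semi-algebraic constraints," *IFAC-PapersOnLine*, vol. 49, no. 18, pp. 158–163, 2016.

[5] T. Alpcan and T. Başar, "A stability result for switched systems with multiple equilibria," *Dyn. Contin. Discrete Impuls. Syst. Ser. A*, vol. 17, 2010.

[6] S. Veer and I. Poulakakis, "Switched systems with multiple equilibria under disturbances: Boundedness and practical stability," *IEEE Trans. Automat. Control*, vol. 65, pp. 2371–2386, 2020.

[7] F. Wirth, "A converse Lyapunov theorem for linear parameter-varying and linear switching systems," *SIAM J. Control Optim.*, vol. 44, 2005.

[8] Y. Chitour, N. Guglielmi, V. Yu. Protasov, and M. Sigalotti, "Switching systems with dwell time: Computing the maximal Lyapunov exponent," *Nonlinear Anal. Hybrid Syst.*, vol. 40, 2021.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

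[10] J. P. Hespanha, "Uniform stability of switched linear systems: Extensions of LaSalle's invariance principle," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[11] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. 38th IEEE Conf. Decision and Control*, pp. 2655–2660, 1999.

[12] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Automat. Control*, vol. 11, 1966.

[13] F. Mazenc and M. Malisoff, "Trajectory based approach for the stability analysis of nonlinear systems with time delays," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[14] M. Baradaran and A. R. Teel, "Omega-limit sets and robust stability for switched systems with distinct equilibria," *IFAC-PapersOnLine*, vol. 53, 2020.

[15] M. Abdelgalil, V. Shenoy, G. Cavraro, E. Dall'Anese, and J. I. Poveda, "Omega-limit sets and input-to-state stability in power grids with switching equilibria," arXiv:2507.00240, 2025.

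[16] J. E. Hutchinson, "Fractals and self-similarity," *Indiana Univ. Math. J.*, vol. 30, pp. 713–747, 1981.
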